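# Noise suppression by norm minimisation in compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be an $n\times N$ Gaussian matrix and let the decoder $\Delta$ minimise a norm over the solutions of $\Phi z=y$. We determine, for an arbitrary norm, when this decoder removes an unknown measurement error $r$ independent of $\Phi$. On sparse vectors the error of the decoder is close to $\alpha|r|$, where $\alpha$ depends only on $n$ and the norm. We prove

$$\frac{n}{D-n}\le \alpha^2\le \frac{C}{\log (D/n)}. \tag{1}$$

Here $C$ is absolute and $D\le N$ is an effective dimension. The left side is attained asymptotically by $\ell_2$, and the right side, up to the constant, by $\ell_1$. The noise is removed if and only if $D/n\to\infty$. We have $D=N$ for every norm with enough symmetries, and for every norm after a linear change of variables. We also obtain instance optimality in probability with constant tending to 1. The main tool is a hypercontractive inequality for Hessians which does not refer to any basis.

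## 1 General description of the problem

Fix $n<N$ and a norm $\|\cdot\|$ on $\mathbb R^N$ with unit ball $B$. The Euclidean norm is $|\cdot|$ and its unit ball is $B_2$. The measurement matrix $\Phi$ has independent $\mathcal N(0,1/n)$ entries. We observe $y=\Phi x+r$ and use the decoder

$$\Delta(y)=\operatorname{Argmin}\{\|z\| : \Phi z=y\}.$$

All our statements hold for every choice of minimiser. Gaussian rows with covariance $\Sigma/n$ are included: substitute $z'=\Sigma^{1/2}z$, change the norm accordingly, and measure the error in the new variable.

This decoder fits $r$ exactly, so its stability is not obvious. For the $\ell_1$ norm and $k\sim n/\log(N/n)$, Wojtaszczyk [20, 21] proved that for each $x$, with high probability,

$$|\Delta(\Phi x+r)-x|\le C\big(\sigma_k(x)_2+|r|\big), \tag{2}$$

where $\sigma_k(x)_2$ is the Euclidean distance from $x$ to the $k$-sparse vectors. Subgaussian matrices are treated in [7, 20]. Chinot, Löffler and van de Geer [6] developed a scheme for general norms and obtained error $C|r|$ for group norms and the nuclear norm.

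If $r$ may depend on $\Phi$, the term $C|r|$ is unavoidable, since $r=\Phi x'$ looks like a change of signal. If $r$ is independent of $\Phi$, the error can be $o(|r|)$. This is now called benign overfitting. Bartlett, Long, Lugosi and Tsigler [2] characterised it for Hilbert norms by effective ranks. For $\ell_1$, Wang, Donhauser and Yang [19] showed that the squared error on sufficiently sparse vectors is asymptotic to $|r|^2/\log(N/n)$ when $Cn\log^2n\le N\le\exp(cn^{1/5})$. The $\ell_p$ norms are studied in [1, 8, 11].

For general norms, sufficient conditions are known. Those of Koehler, Zhou, Sutherland and Srebro [10] do not cover $\ell_1$ with our matrix $\Phi$. Those of Barzilai and Shamir [3] allow non-Gaussian matrices but require the dual problem to be nearly Euclidean. Kur and Bizeul [11], who work with 2-uniformly convex norms, and Kur and Pathak [12] approach the problem through the local theory of Banach spaces.

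We give a necessary and sufficient condition, and the optimal universal rate, without any assumption on the norm. We consider only Gaussian matrices, and $x$ and $r$ are fixed before $\Phi$ is drawn.

## 2 Stability of norm minimisation

Throughout, $g$ is a standard Gaussian vector.

**Definition 2.1** *For a convex body $K\subset\mathbb R^N$ let $P=P_K(g)$ be the point of $K$ nearest to $g$. Put*

$$M=\mathbb E\,Pg^T,\quad d=\operatorname{tr}M,\quad D=\frac{d^2}{\operatorname{tr}M^2},\quad v=\mathbb E|P-\mathbb EP|^2,\quad \alpha^2=\frac{v}{d-v}.$$

We will see that $M$ is positive semidefinite, $0<d<D\le N$ and $v<d$. The number $D$ is the effective rank of $M$. It sees only the linear part of the map $P_K$, and it can often be found from symmetry alone. Our main result says that it controls $\alpha$.

**Theorem 2.2** *There is an absolute constant $C$ such that for every convex body*

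$$\frac d{D-d}\le\alpha^2\le\frac C{\log(D/d)}.$$

As $t$ grows, $d(tB)$ increases continuously from $0$ to $N$. So for each real $n\in(0,N)$ there is exactly one body $K_n=t_nB$ with $d(K_n)=n$. We write $M_n,D_n,\alpha_n$ for its parameters and put $\rho_n=\sqrt n/t_n$. Theorem 2.2 for $K_n$ is (1).

A norm has *enough symmetries* if the orthogonal maps preserving it act irreducibly. Examples are all norms invariant under permutations and changes of signs, all unitarily invariant matrix norms, and the projective and injective norms on tensor products of Euclidean spaces.

**Theorem 2.3** *If the norm has enough symmetries, then $D_n=N$ for all $n$. For an arbitrary norm and a given $n$ there is an invertible $V$ such that $\|V\cdot\|$ has $D_n=N$. There is also a single $V$ such that $\|V\cdot\|$ has $\alpha_n^2\le C/\log(N/n)$ for all $1\le n\le cN$, with absolute constants $c,C>0$.*

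Sparsity is defined through the usual decomposability inequality (cf. [5]).

**Definition 2.4** *For $k\ge0$ let $\Sigma_k$ be the closed cone of all $w$ such that*

$$\|w+z\|\ge\|w\|+\|z\|-2\sqrt k\,|z|\quad\text{for all }z.$$

*The distances from $x$ to $\Sigma_k$ in $\|\cdot\|$ and in $|\cdot|$ are denoted $\sigma_k(x)$ and $\sigma_k(x)_2$.*

For $\ell_1$ this cone contains the $k$-sparse vectors. For the nuclear norm it contains the matrices of rank at most $k/2$. It always contains $0$, so $\sigma_k(x)\le\|x\|$.

**Theorem 2.5** *Suppose $\alpha_n\le C_0$. There are $c,C>0$, depending only on $C_0$, such that for fixed $x,r,k$ and $s>0$ the following hold with probability at least $1-C\exp(-cs^2n)$.*

*(i) If $r\neq0$ and $\gamma=s+\rho_n\sqrt k+\rho_n\sigma_k(x)/|r|\le c$, then*

$$\Big|\,|\Delta(\Phi x+r)-x|-\alpha_n|r|\,\Big|\le C\sqrt\gamma\,|r|.$$

*(ii) If $\gamma=s+\rho_n\sqrt k\le c$, then*

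$$|\Delta(\Phi x+r)-x|\le\sigma_k(x)_2+C(\alpha_n+\sqrt\gamma)\big(\sigma_k(x)_2+|r|\big). \tag{3}$$

**Corollary 2.6** *Consider any sequence of norms, dimensions $N>n$ and errors $r\ne0$, with $n\to\infty$. If $D_n/n\to\infty$ and $\rho_n(\sqrt k+\sigma_k(x)/|r|)\to0$, then*

$$|\Delta(\Phi x+r)-x|/|r|\to0\quad\text{in probability}.$$

*Conversely, if this convergence holds for $x=0$, then $D_n/n\to\infty$.*

Let us compare (3) with (2). For every norm with enough symmetries, if $1\ll n\ll N$ and $k\rho_n^2\ll1$, the constant in front of $\sigma_k(x)_2$ tends to 1 and the one in front of $|r|$ tends to 0. We always have $\rho_n\le\mathbb E\|g\|_*/\sqrt n$, where $\|\cdot\|_*$ is the dual norm. For $\ell_1$ we have $\rho_n^2\le8\log(4N/n)/n$. So the admissible range is $k\ll n/\log(N/n)$ for $\ell_1$, and $km\ll n\ll m^2$ for the nuclear norm on $m\times m$ matrices.

Both sides of (1) are sharp. For the Euclidean norm, $|\Delta(r)|^2/|r|^2$ is distributed as $n/\chi^2_{N-n+1}$. So Theorem 2.5 gives $\alpha_n^2\sim n/(N-n)$ when $N/n$ is fixed. For $\ell_1$ and $N=n^2$, Theorem 2.5 and [19] give $\alpha_n^2\sim1/\log(N/n)$.

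Theorem 2.5 follows from Gordon's comparison by a known method (see [9, 17, 19]). The main new point is the upper bound in Theorem 2.2. Signals which are not sparse are discussed in Section 7.

## 3 An inequality for Hessians

A logarithmic gain in a variance is usually obtained from Talagrand's inequality [16]. That requires a basis in which the partial derivatives are small in $L_1$, as in the work of Tikhomirov [18] on unconditional norms. We have no such basis. We will argue one variable at a time, as in Bonami's proof of hypercontractivity [4], but each direction is chosen after the previous variables have been seen. The greedy choice was suggested by the maximum adjacency ordering of a graph [14].

For polynomials $u,w$ on a Euclidean space put $\Gamma(w,u)=\mathbb E\,\nabla w(g)\nabla u(g)^T$ and $\Gamma(u)=\Gamma(u,u)$. Let $\theta=1/7$, and let $T_\theta$ multiply the Hermite component of degree $m$ by $\theta^m$.

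**Theorem 3.1** *Let $h$ be a polynomial orthogonal to all affine functions. There is a Borel matrix-valued function $A$ such that*

$$\mathbb E\operatorname{tr}(A^TA)^2\le5\operatorname{tr}\Gamma(h)^2$$

*and, for every $C^2$ function $f$ with bounded Hessian,*

$$\mathbb E\,f\,T_\theta h=\mathbb E\operatorname{tr}(A\,\nabla^2f). \tag{4}$$

We need a lemma whose constants depend on neither the dimension nor the degree.

**Lemma 3.2** *If $u,w$ are polynomials and $\Gamma(u)\le\lambda I$, then*

$$\|\Gamma(w,u)\|_{HS}^2\le3\lambda\,\mathbb Ew^2+5\operatorname{tr}\Gamma(u)\Gamma(w).$$

*Proof.* Choose coordinates in which $\Gamma(u)$ is diagonal. The functions $\partial_ju$ are then orthogonal. Put $\lambda_j=\mathbb E(\partial_ju)^2$ and $b_{ij}=\mathbb E\,\partial_iw\,\partial_ju$. By Bessel's inequality, the pairs with $\lambda_j\le2\lambda_i$ contribute to $\sum b_{ij}^2$ at most

$$2\sum_i\lambda_i\mathbb E(\partial_iw)^2=2\operatorname{tr}\Gamma(u)\Gamma(w).$$

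Every other pair lies in a set $\mathcal I\times\mathcal J$, where

$$\mathcal I=\{i:\lambda_i\le\mu/2\},\qquad \mathcal J=\{j:\mu/2<\lambda_j\le\mu\},\qquad \mu=2^{-l}\lambda,\ l\ge0.$$

Fix $\mu$. Below, $i,i'$ run over $\mathcal I$, $j,j'$ run over $\mathcal J$, and $\beta=\sum b_{ij}^2$.

Let $\partial_i^*=g_i-\partial_i$ be the adjoint of $\partial_i$. The operator $\mathcal N=\sum_j\partial_j^*\partial_j$ multiplies a Hermite monomial by its degree in the variables from $\mathcal J$. It commutes with $\partial_i$ and $\partial_i^*$. Put $\tilde u=\mathcal N^{-1/2}u$, where $\mathcal N^{-1/2}$ is zero on the kernel of $\mathcal N$. Then $\partial_ju=(\mathcal N+1)^{1/2}\partial_j\tilde u$. Define

$$F_i=\sum_jb_{ij}\partial_j\tilde u,\qquad G_j=\sum_ib_{ij}\partial_i\tilde u,\qquad Y=\sum_i\partial_i^*F_i .$$

We have $\beta=\mathbb E[Y\,(\mathcal N+1)^{1/2}w]$. The relation $\partial_{i'}\partial_i^*=\partial_i^*\partial_{i'}+\delta_{ii'}$ and the symmetry of second derivatives give

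$$\mathbb EY^2=\sum_i\mathbb EF_i^2+\sum_{i,i'}\mathbb E\,\partial_{i'}F_i\,\partial_iF_{i'}=\sum_i\mathbb EF_i^2+\sum_{j,j'}\mathbb E\,\partial_jG_{j'}\,\partial_{j'}G_j .$$

The first sum is at most $\sum_i\mathbb E(\sum_jb_{ij}\partial_ju)^2\le\mu\beta$. By Cauchy–Schwarz, the second is at most

$$\sum_{j,j'}\mathbb E(\partial_{j'}G_j)^2=\sum_j\mathbb E(\mathcal N^{1/2}G_j)^2\le\sum_j\mathbb E\Big(\sum_ib_{ij}\partial_iu\Big)^2\le\frac{\mu\beta}2 .$$

Another use of Cauchy–Schwarz gives

$$\beta\le\tfrac32\mu\Big(\mathbb Ew^2+\sum_j\mathbb E(\partial_jw)^2\Big)\le\tfrac32\mu\,\mathbb Ew^2+3\sum_j\lambda_j\mathbb E(\partial_jw)^2.$$

Summing over $\mu$ completes the proof. ∎

*Proof of Theorem 3.1.* We prove a stronger statement by induction on the dimension: for every positive semidefinite $Z$ there is an $A$ satisfying (4) and

$$\mathbb E\operatorname{tr}(A^TA+Z)^2\le5\operatorname{tr}W^2,\qquad W=\Gamma(h)+Z. \tag{5}$$

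In dimension 0 there is nothing to prove. Let $\lambda$ be the largest eigenvalue of $W$ and $e$ a corresponding unit eigenvector. We choose $e$ by a fixed Borel rule, so that the construction is Borel in $h$ and $Z$.

Write $g=\xi e+y$ with $y\in e^\perp$. With $H_m$ the orthonormal Hermite polynomials, expand

$$h=\sum_{m\ge0}H_m(\xi)\big(c_m+\langle b_m,y\rangle+h_m(y)\big),$$

where each $h_m$ is orthogonal to affine functions. We have $c_0=c_1=0$, $b_0=0$ and

$$\sum_{m\ge1}\big(c_m^2+|b_m|^2+\mathbb Eh_m^2\big)\le\langle\Gamma(h)e,e\rangle\le\lambda. \tag{6}$$

Let $Z'$ be the compression of $Z$ to $e^\perp$. The compression of $W$ is $W_0+S$, where

$$W_0=Z'+\Gamma(h_0),\qquad S=\sum_{m\ge1}\big(b_mb_m^T+\Gamma(h_m)\big).$$

By the choice of $e$, we have $W_0\le\lambda I$ and $\operatorname{tr}W^2=\lambda^2+\operatorname{tr}(W_0+S)^2$.

For each value of $\xi$ put

$$h^\xi=\sum_{m\ge0}\theta^mH_m(\xi)h_m,\qquad p=\sum_{m\ge2}\frac{\theta^mH_{m-2}(\xi)}{\sqrt{m(m-1)}}\,c_m,\qquad q=\sum_{m\ge1}\frac{\theta^{m+1}H_{m-1}(\xi)}{\sqrt m}\,b_m,$$

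and $a=pe+q$. Two integrations by parts give

$$\mathbb E\,f\,T_\theta h=\mathbb E\langle\nabla^2f\,e,a\rangle+\mathbb E_\xi\mathbb E_y\,f\,T_\theta h^\xi .$$

Apply the induction hypothesis on $e^\perp$ to $h^\xi$ and $Z^\xi=Z'+qq^T$. It gives a matrix function $A^\xi(y)$, and $A=ea^T+A^\xi$ satisfies (4).

To check (5), let $\kappa=\theta^2+\sum_{m\ge1}\theta^{2m}H_m(\xi)^2$. The standard bound $\mathbb EH_m^4\le9^m$ gives $(\mathbb E\kappa^2)^{1/2}\le\frac1{49}+\frac3{46}<0.1$. Write

$$W^\xi:=\Gamma(h^\xi)+Z^\xi=W_0+W_1+W_2,$$

where

$$W_1=\sum_{m\ge1}\theta^mH_m(\xi)\big(\Gamma(h_m,h_0)+\Gamma(h_0,h_m)\big),\qquad W_2=\Gamma(h^\xi-h_0)+qq^T .$$

Cauchy–Schwarz and (6) give $0\le W_2\le\kappa S$ and $|a|^2\le\kappa\lambda$. We also have $\mathbb EW_1=0$ and, by Lemma 3.2 and (6),

$$\mathbb E\operatorname{tr}W_1^2\le4\theta^2\sum_{m\ge1}\|\Gamma(h_m,h_0)\|_{HS}^2\le\tfrac4{49}\big(3\lambda^2+5\operatorname{tr}W_0S\big).$$

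Therefore

$$\begin{aligned}\mathbb E\operatorname{tr}(W^\xi)^2&\le\operatorname{tr}W_0^2+2\,\mathbb E\operatorname{tr}W_0W_2+2\,\mathbb E\operatorname{tr}W_1^2+2\,\mathbb E\operatorname{tr}W_2^2\\&\le\operatorname{tr}W_0^2+\big(0.2+\tfrac{40}{49}\big)\operatorname{tr}W_0S+0.02\operatorname{tr}S^2+\tfrac{24}{49}\lambda^2\\&\le\operatorname{tr}W^2-\lambda^2/2 .\end{aligned}$$

Finally, $A^TA=aa^T+(A^\xi)^TA^\xi$. So the compression of $A^TA+Z$ to $e^\perp$ is $(A^\xi)^TA^\xi+Z^\xi$, and $|(A^TA+Z)e|=|pa+Ze|\le(1+\kappa)\lambda$. Hence

$$\mathbb E\operatorname{tr}(A^TA+Z)^2\le5\big(\operatorname{tr}W^2-\lambda^2/2\big)+2(1.1)^2\lambda^2\le5\operatorname{tr}W^2 .\qquad∎$$

## 4 The number $\alpha$

We now prove Theorem 2.2. The function

$$\varphi(y)=\max_{z\in K}\big(\langle y,z\rangle-|z|^2/2\big)$$

is convex, and its gradient is the 1-Lipschitz map $P_K$. So $0\le\nabla^2\varphi\le I$ almost everywhere. Integration by parts gives $M=\mathbb E\nabla^2\varphi$. We have $M\ne0$ since $\nabla^2\varphi=I$ inside $K$, and 1 is not an eigenvalue of $M$ since $P$ is bounded. Thus $\eta=d/D=\operatorname{tr}M^2/d$ lies in $(0,1)$. Cauchy–Schwarz gives $D\le N$.

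Let $\varphi_m$ be the Hermite components of $\varphi$. The component of $P$ of degree $m$ is $\nabla\varphi_{m+1}$. Put $v_m=\mathbb E|\nabla\varphi_{m+1}|^2=(m+1)\mathbb E\varphi_{m+1}^2$. Since $\nabla\varphi_2=Mg$,

$$v=\sum_{m\ge1}v_m,\qquad v_1=\eta d,\qquad\sum_{m\ge1}mv_m=\mathbb E\operatorname{tr}(\nabla^2\varphi)^2\le d. \tag{7}$$

It follows that

$$\eta\le v/d\le(1+\eta)/2 . \tag{8}$$

This gives the lower bound in Theorem 2.2, and also the upper bound when $\eta\ge1/2$.

The Poincaré inequality, applied to linear functionals of $P$, shows that for $m\ge1$

$$\Gamma(\varphi_{m+1})\le\operatorname{Cov}P\le\mathbb E(\nabla^2\varphi)^2\le M .$$

So $\operatorname{tr}\Gamma(\varphi_{m+1})^2\le\eta d$. Apply Theorem 3.1 with $h=\varphi_{m+1}$. By mollification and dominated convergence, (4) holds for $f=\varphi$. Hölder's inequality for Schatten norms gives

$$\frac{v_m}{(m+1)7^{m+1}}=\mathbb E\operatorname{tr}(A\nabla^2\varphi)\le(5\eta d)^{1/4}\big(\mathbb E\operatorname{tr}(\nabla^2\varphi)^{4/3}\big)^{3/4}\le(5\eta)^{1/4}d .$$

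We use this for $m\le l$ and (7) for $m>l$. With $l=\lfloor\log(1/\eta)/(8\log14)\rfloor$ we get

$$\frac vd\le C\,14^l\eta^{1/4}+\frac1{l+1}\le\frac{C'}{\log(1/\eta)} . \tag{9}$$

For $\eta\le1/2$, (8) gives $\alpha^2\le4v/d$. This proves Theorem 2.2. ∎

Let us verify the facts about $K_n$ used in Section 2. Let $\mu>1$, $a=P_{tB}(g)$ and $b=P_{\mu tB}(g)$. Adding the inequalities $\langle g-b,b-\mu a\rangle\ge0$ and $\langle g-a,\mu a-b\rangle\ge0$ and using Cauchy–Schwarz, we get $(|b|-|a|)(|b|-\mu|a|)\le0$. So $|a|\le|b|$. Since $\mathbb EP=0$ by symmetry, $v(tB)$ is nondecreasing in $t$. Hence

$$d(tB)=\tfrac12\,\mathbb E\big(|g|^2+|P|^2-|g-P|^2\big)$$

is strictly increasing. Its continuity and its limits $0$ and $N$ follow by dominated convergence.

Next, $n=\mathbb E\langle P,g\rangle\le t_n\mathbb E\|g\|_*$ gives the general bound for $\rho_n$. For $\ell_1$, truncate the coordinates of $g$ at $\lambda=\sqrt{2\log(4N/n)}$. The remainder has mean square at most $N\exp(-\lambda^2/2)=n/4$, and $\mathbb E|P|^2\le n$. So $n\le t_n\lambda+n/2$, that is, $\rho_n\le2\lambda/\sqrt n$.

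## 5 Change of variables

Here we prove Theorem 2.3. The symmetric matrix $M_n$ commutes with the orthogonal symmetries of $B$. If they act irreducibly, then $M_n=(n/N)I$ and $D_n=N$.

For a general norm we use Brouwer's theorem, which was applied to construct positions of convex bodies in [13]. For a symmetric matrix $Y$ of trace zero, let $M_n(Y)$ be the matrix $M_n$ of the body $\exp(Y)B$. It is continuous in $Y$, because $d(t\exp(Y)B)$ is jointly continuous and strictly increasing in $t$. We claim that

$$\operatorname{tr}\big(M_n(Y)Y\big)\to+\infty\quad\text{as }Y\to\infty . \tag{10}$$

Use coordinates in which $t_n\exp(Y)$ is diagonal, with entries $\exp(l_i)$. Let $m_i=\mathbb EP_ig_i$ be the diagonal entries of $M_n(Y)$. Choose $a,b>0$ with $aB_2\subset B\subset bB_2$. Then

$$|P_i|\le b\exp(l_i),\qquad a\exp(l_i)\,|g_i-P_i|\le\langle g-P,P\rangle\le|g|^2/4 .$$

So $m_i\le C_B\exp(l_i)$ and $1-m_i\le C_B\exp(-l_i)$, where $C_B$ does not depend on $Y$. Put $\delta=n/N$. Treating positive and negative $l_i$ separately, we get

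$$\operatorname{tr}\big(M_n(Y)Y\big)=\sum_i(m_i-\delta)l_i\ge\min(\delta,1-\delta)\sum_i|l_i|-NC_B .$$

The sum $\sum|l_i|$ is at least $\max l_i-\min l_i$, which is at least the operator norm of $Y$. This proves (10).

A continuous vector field which points outwards on a sphere has a zero inside it. By (10), this applies to $Y\mapsto M_n(Y)-\delta I$ on the symmetric matrices of trace zero. At a zero we have $D_n=N$, and we take $V=\exp(-Y)$.

To treat all $n$ together, put $n_j=2^{-j}N$ for $1\le j\le\log_2N$ and apply the same argument to

$$Y\mapsto\sum_j2^{-j/2}\big(2^jM_{n_j}(Y)-I\big).$$

At a zero we have $M_{n_j}\le3\cdot2^{-j/2}I$ for all $j$. So (8) and (9) give $v(K_{n_j})\le Cn_j/j$. If $n_j/2<n\le n_j$, the monotonicity of $v$ gives $v(K_n)\le C'n/\log(N/n)$. For $n\le cN$ this is at most $n/2$, so $\alpha_n^2\le2C'/\log(N/n)$. ∎

## 6 Error of the decoder

We use Gordon's theorem in the form given in [17]. Let $G$, $g_1$, $g_2$ be a matrix and two vectors with independent standard Gaussian entries. If $a,b$ range over compact sets and $\psi$ is continuous, then for every $\lambda$

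$$\mathbb P\big(\min_a\max_b\,[\langle b,Ga\rangle+\psi(a,b)]<\lambda\big)\le2\,\mathbb P\big(\min_a\max_b\,[\,|a|\langle g_1,b\rangle+|b|\langle g_2,a\rangle+\psi(a,b)]\le\lambda\big).$$

Let $g'$ be a standard Gaussian vector in $\mathbb R^n$, independent of $g$. Put $\bar g=g/\sqrt n$ and

$$L(h)=\langle\bar g,h\rangle-\big|\,|h|g'/\sqrt n-r\,\big| .$$

For a compact set $F$ and a compact convex set $Q$ we obtain

$$\mathbb P(r\in\Phi F)\le2\,\mathbb P\big(\max_FL\ge0\big),\qquad\mathbb P(r\notin\Phi Q)\le2\,\mathbb P\big(\max_QL\le0\big). \tag{11}$$

For the first inequality, apply the theorem to $\min_{h\in F}\max_{|u|=1}\langle u,\Phi h-r\rangle$ and let $\lambda\downarrow0$. For the second, note that $r\notin\Phi Q$ means $\min_{|u|=1}\max_{h\in Q}\langle u,\Phi h-r\rangle<0$. Apply the theorem to this expression and use $\min\max\ge\max\min$.

We also need concentration. Call an event *likely* if its probability is at least $1-C\exp(-cs^2n)$. We may assume that $s^2n$ is large. By Gaussian concentration, a 1-Lipschitz function of $g$ is likely within $s\sqrt n$ of its mean. If it is nonnegative, the same holds for its root mean square.

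Suppose $d(K)=n$ and $\mathbb E|P|^2\le n$. The Maurey–Pisier inequality [15] and the concentration of $|P|$ give

$$\mathbb E\exp\big(\lambda(\varphi-\mathbb E\varphi)\big)\le\mathbb E\exp(\pi^2\lambda^2|P|^2/8)\le2\exp(C\lambda^2n)\quad\text{for }|\lambda|\le c.$$

Since $\langle g,P\rangle=\varphi+|P|^2/2$, it is likely that

$$\langle g,P\rangle=n+O(sn),\qquad|P|=(\mathbb E|P|^2)^{1/2}+O(s\sqrt n). \tag{12}$$

By the concentration of $|g'|$ and $\langle g',r\rangle$, it is also likely that for all $h$

$$L(h)=\langle\bar g,h\rangle-(1+O(s))\sqrt{|h|^2+|r|^2}. \tag{13}$$

*Proof of Theorem 2.5.* Put $K=K_n$, $\rho=\rho_n$, $\alpha=\alpha_n$, $p=P/\sqrt n$ and $\varepsilon=\mathbb E|p|^2=\alpha^2/(1+\alpha^2)$. Then $p$ is the point of $\rho^{-1}B$ nearest to $\bar g$. Therefore

$$\langle\bar g,z\rangle\le|p||z|+\langle\bar g-p,p\rangle\,\rho\|z\|\quad\text{for all }z. \tag{14}$$

We treat both parts together. Fix a decomposition $x=w+e$ with $(e,r)\neq(0,0)$ and scale so that $|e|^2+|r|^2=1$. Suppose that $\gamma=s+\rho\sqrt k+\rho\sigma_k(w)$ is small. We work on the likely event where (12) and (13) hold and $\langle p,e\rangle$, $\langle\bar g,e\rangle$ are $O(s)$.

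Let $b=(1+C_1s)/\sqrt{1-\varepsilon}$ and $Q=(\|w\|+b/\rho)B-x$. The point $bp-e$ lies in $Q$, and

$$L(bp-e)=b-\sqrt{1+\varepsilon b^2}+O(s).$$

The implied constant does not depend on $C_1$ as long as $C_1s\le1$. The function $b-\sqrt{1+\varepsilon b^2}$ vanishes at $(1-\varepsilon)^{-1/2}$ and has slope at least $1-\sqrt\varepsilon$. So $\max_QL>0$ if $C_1$ is large. By (11), it is likely that $r\in\Phi Q$. In that case the error $\hat h=\Delta(\Phi x+r)-x$ lies in $Q$.

Let $h\in Q$ and $z=h+e$. Then $\|w+z\|\le\|w\|+b/\rho$, so Definition 2.4 gives

$$\|z\|\le b/\rho+2\sqrt k\,|z|+2\sigma_k(w).$$

From (12)–(14) we get

$$L(h)<\sqrt\varepsilon\,|z|+\sqrt{1-\varepsilon}-\sqrt{|h|^2+|r|^2}+C_2\gamma(1+|z|).$$

The right side is not random. Apply (11) to the set $F$ of those $h\in Q$ for which it is at most zero. Since $\Phi\hat h=r$, it is likely that $\hat h\notin F$. As $\varepsilon$ is bounded away from 1, this forces $a=|\hat h|$ to be bounded, and then

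$$\sqrt{a^2+|r|^2}\le\sqrt\varepsilon\,(a+|e|)+\sqrt{1-\varepsilon}+C\gamma . \tag{15}$$

For (i), take $e=0$, so that $|r|=1$. The function $\sqrt{1+a^2}-\sqrt\varepsilon\,a-\sqrt{1-\varepsilon}$ has minimum 0 at $a=\alpha$. Its second derivative is bounded away from zero on bounded intervals. So (15) gives $|a-\alpha|\le C\sqrt\gamma$.

For (ii), let $w$ be a point of $\Sigma_k$ nearest to $x$. Squaring (15) gives

$$(a-|e|)(a+|e|)\le C\alpha(a+|e|)+C\gamma .$$

Hence $a\le|e|+C(\alpha+\sqrt\gamma)$, which implies (3). It remains to consider $x\in\Sigma_k$ and $r=0$. If $x=0$ there is nothing to prove. Otherwise take $w=(1+\delta)x$ and let $\delta\to0$. ∎

*Proof of Corollary 2.6.* Take $s=n^{-1/4}$ and $|r|=1$. Theorems 2.2 and 2.5 give the first assertion. They also give the converse along any subsequence on which $\varepsilon\le7/8$. It remains to show that if $\varepsilon>7/8$, then $|\Delta(r)|>1/4$ is likely.

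Let $F_u=uB\cap\frac14B_2$ and $\omega(u)=\mathbb E\max_{h\in F_u}\langle\bar g,h\rangle$. If $\omega(u)\le0.9$, then concentration, (11) and (13) show that $r\notin\Phi F_u$ is likely. So we are done if $\omega\le0.9$ everywhere.

Otherwise choose $u$ with $\omega(u)=0.9$. Taking expectations in (14) gives $0.9\le\frac14+\frac18\rho u$, so $5p\in uB$. Let $h$ be the maximiser in the definition of $\omega(u)$. It is likely that

$$L\big((h+5p)/2\big)\ge2.95-\sqrt{1+2.625^2}-O(s)>0 .$$

By (11), it is likely that $\Delta(r)$ lies in $uB$ but not in $F_u$. So $|\Delta(r)|>1/4$. ∎

## 7 Arbitrary signals

For a general $x$ the decoder has a bias. Since Theorem 2.2 does not require $K$ to be symmetric, it still controls the rest of the error. The equations below are the usual fixed point equations of the Gaussian comparison method (cf. [9, 17]). We normalise $|r|=1$.

**Theorem 7.1** *For every $x$ there are $t,\tau>0$ such that $K=(tB-x)/\tau$ satisfies $d(K)=n$ and $\tau^2(n-\mathbb E|P|^2)=1$. Put $b=\tau\mathbb EP$ and $\alpha=\alpha(K)$, and suppose $\alpha,|b|\le C_0$. For $s\le c$, with probability at least $1-C\exp(-cs^2n)$, the error $\hat h=\Delta(\Phi x+r)-x$ satisfies*

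$$|\hat h-b|=\alpha\sqrt{1+|b|^2}+O(\sqrt s),\qquad|\hat h|^2=|b|^2+\alpha^2(1+|b|^2)+O(\sqrt s). \tag{16}$$

*The constants depend only on $C_0$, and $\alpha$ satisfies (1) with $D=D(K)$.*

*Proof.* Consider

$$\Psi(t,\tau)=\mathbb E\max_{h\in tB-x}\big(2\langle g,h\rangle-|h|^2/\tau\big)-\tau n-1/\tau .$$

It tends to $-\infty$ as $\tau\to0$ or $\tau\to\infty$, locally uniformly in $t$. So $\max_\tau\Psi$ is attained and continuous in $t$. This maximum is negative at $t=0$. It is positive for large $t$, because $\Psi(t,\tau)\to\tau(N-n)-1/\tau$. Choose $t$ where it vanishes, and a maximising $\tau$. Then $0=\partial_\tau\Psi=\mathbb E|P|^2-n+\tau^{-2}$, and hence $0=\Psi=2\tau(d(K)-n)$.

Put $h_*=\tau P$ and $R=\tau\sqrt n$. Then

$$R^2=(1+\alpha^2)(1+|b|^2),\qquad \mathbb E|h_*|^2=R^2-1,\qquad \mathbb E|h_*-b|^2=\alpha^2(1+|b|^2).$$

So $h_*$ likely satisfies (16). Let $\Lambda(h)=\langle\bar g,h\rangle-\sqrt{1+|h|^2}$. On the event (12) we have $\Lambda(h_*)=O(s)$ and $\Lambda(\frac32h_*)\ge c$. For $h\in tB-x$, the inequality $\langle g-P,h-h_*\rangle\le0$ gives

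$$\langle\bar g,h\rangle\le\frac{1+\langle h_*,h\rangle}R+O(s)\le(1+O(s))\sqrt{1+|h|^2}.$$

For $u\ge t$ let $Q_u=(uB-x)\cap2RB_2$. The variable $\max_{Q_u}\Lambda$ is a $2R/\sqrt n$-Lipschitz function of $g$, so it is likely within $O(s)$ of its mean. This mean is continuous in $u$. By the preceding estimates, it is $O(s)$ at $u=t$ and at least $c/2$ for large $u$. Choose $u$ where it equals $C_1s$, with $C_1$ large.

By (13), it is then likely that $\max_{Q_u}L>0$. On the same event, $h_*$ and every $h\in Q_u$ with $L(h)\ge0$ maximise $\Lambda$ on $Q_u$ up to $O(s)$. Since $\Lambda$ is strongly concave on $2RB_2$, such an $h$ is within $O(\sqrt s)$ of $h_*$ and so satisfies (16).

Now (11) shows that the following is likely: the convex set $\{h\in uB-x:\Phi h=r\}$ meets $2RB_2$, and all its points in this ball satisfy (16). These points have length less than $2R$, so by convexity the whole set lies in the ball. This set contains $\hat h$. ∎

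For example, let the norm be invariant under permutations and changes of signs, and let $x$ have $k$ nonzero coordinates. Then $M(K)$ is block diagonal and is scalar on the other $N-k$ coordinates. So $n/D\le k/n+n/(N-k)$. Thus if $k\ll n\ll N$ and $b$ stays bounded, the output of the decoder is within $o(1)$ of the deterministic vector $x+b$.
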